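\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\DD}{\mathcal D}
\newcommand{\KK}{\mathcal K}
\newcommand{\RR}{\mathcal R}
\newcommand{\WW}{\mathcal W}
\newcommand{\fa}{\mathfrak a}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ai}{Ai}

\title{\bfseries Scalar Control of a Heterodirectional (1D, 2D) PDE Pair Without Time-Scale Separation:\\ Finite Time Under Slip, $e^{-\kappa t^3}$ Under No-Slip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transport PDE with one boundary input is coupled with a counterconvecting two-dimensional PDE that transports, and possibly diffuses, in the transverse coordinate. The existing stabilization result requires the two-dimensional subsystem to be fast and its axial speed to be uniform across the channel. Both requirements are removed here by an exact backstepping design, which also admits coupling at the inlet. If the axial speed is positive up to the walls, the feedback brings the whole state to zero in finite time, at every time-scale ratio. If there is transverse diffusion and the speed vanishes linearly at one wall, the pair is not null controllable, and the same design gives decay $e^{-\kappa t^3}$ for every $\kappa$ below an explicit constant $\kappa_1$, determined by the first zero of $\Ai'$. When the one-dimensional state feeds the two-dimensional one at the inlet corner of that wall, $\kappa_1$ is optimal: from generic initial states, no input does better. With a single boundary measurement, every $\kappa<\kappa_1/4$ is achieved. If, in addition to the inlet condition, the reverse coupling is nonzero at the outlet corner, no linear time-invariant output feedback exceeds $\kappa_1/4$.
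\end{abstract}

\section{Introduction}

\subsection{Open problem: what one input can do to a 2D PDE}
Backstepping stabilizes one-dimensional heterodirectional hyperbolic systems in finite time, whether they have two states \cite{VKC}, $n+1$ states and one input \cite{DVK}, or $n+m$ states \cite{HDVK}. The best possible times are studied in \cite{CN,HO} and surveyed in \cite{HOsurvey}. The method extends to ensembles and continua \cite{AK,HB}, in which no derivative acts on the second variable. It also extends to multidimensional transport with collinear velocities, given an input at every point of the actuated boundary \cite{Bel1,Bel2}. A zero speed is a known obstacle: for the system of \cite{WY}, which has an undamped motionless state, backstepping gives asymptotic stability.

Krstic \cite{K} introduced the pair
\begin{align}
 u_t&=u_x+\int_0^Dc(x,z)v(x,z,t)\,dz,\label{eq:u}\\
 \delta v_t+\Lambda v_x+\nu v_z-\varepsilon v_{zz}
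 &=d\,v+b\,u+\int_0^D\theta(x,z,z')v(x,z',t)\,dz',\label{eq:v}
\end{align}
in which $v$ is a two-dimensional field and the only input is $u(1,t)=U(t)$. For $\Lambda=\Lambda(x)>0$ and zero inflow of $v$, he proved that a controller designed at $\delta=0$ is exponentially stabilizing when $\delta$ is below a threshold. That paper regards an exact design as out of reach of a scalar input, and it lists the inlet coupling $v(0,z,t)=b_0(z)u(0,t)$ as open. Its assumption on $\Lambda$ also excludes laminar channel flow, one of the settings that motivate such a model, since the speed of a viscous fluid depends on $z$ and vanishes at the wall.

This paper asks how fast the pair can be brought to rest for arbitrary $\delta$, with a speed $\Lambda(x,z)$ and with inlet coupling. The answer depends on the speed at the wall. If it is positive, the pair can be stopped in finite time. If it vanishes linearly and there is diffusion, the best decay has the form $e^{-\kappa t^3}$.

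\subsection{Solution idea}
The design uses the fact that only $u$ carries information toward $x=0$. The present state therefore determines the output $Y(t)=u(0,t)$ one time unit ahead, and this prediction is a Volterra transformation of the state. The input can be chosen so that $Y$ vanishes after time $1$. From then on, $v$ is influenced only from upstream and is flushed out of the channel. Prediction along the input characteristic is due to Strecker and Aamo \cite{SA,SAC} for $2\times2$ systems, and a target system with only upstream influence appears in \cite{DVK,AK}. What allows their use here is a trace estimate that is insensitive to the transverse dynamics and to zeros of $\Lambda$.

Under no-slip, flushing never ends, because diffusion lets material linger near the wall. Staying within a distance $1/t$ of the wall for a time $t$ has probability of order $e^{-\kappa t^3}$. For uncontrolled linear shear, this is the small-deviation problem for the integral of reflected Brownian motion, whose law Kac \cite{Kac} expressed through the zeros of $\Ai'$. Airy operators also govern the controllability of Kolmogorov equations with distributed inputs \cite{BHHR}.

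The main work is to show that a control cannot cancel this tail. The Laplace transform of a rapidly decaying trajectory, evaluated at $s=-r$, solves an evolution equation in $x$ with a wall mode that grows like $\exp(\mathrm{const}\cdot r^{3/2})$. If the trajectory decays faster than the flushing rate, the transform of $Y$ must be exponentially small in $r^{3/2}$, and a Phragm\'en--Lindel\"of argument forces $Y\equiv0$. This is impossible in general, since $Y$ on $(0,1)$ is fixed by the initial state. The argument plays the role that Titchmarsh's theorem plays for minimal times in \cite{HO}. The wall mode is tracked with an indefinite quadratic form, in the manner of Chetaev functions and of the cone conditions of \cite{MS}.

\paragraph{Contributions.}
\begin{itemize}
\item An exact backstepping design exists for every $\delta>0$, with inlet coupling. When $\Lambda>0$, which includes every plant of \cite{K}, it stabilizes in finite time (Theorem~\ref{thm:design}).
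\item With diffusion and one no-slip wall, the design achieves $e^{-\kappa t^3}$ for all $\kappa<\kappa_1$. For all admissible couplings, the power $3$ is optimal and null controllability fails. Under a nonvanishing condition at the inlet corner, the constant $\kappa_1$ is optimal among all inputs, open-loop ones included (Theorem~\ref{thm:noslip}).
\item With only $Y$ measured, the design settles in twice the time under slip and achieves every $\kappa<\kappa_1/4$ under no-slip. Under nonvanishing conditions at both corners of the wall, the factor $4$ is unavoidable for linear time-invariant controllers (Theorem~\ref{thm:output}).
\end{itemize}

\paragraph{Terminology.}
The side $z=0$ is the \emph{wall}. The \emph{inlet} $x=0$ and the \emph{outlet} $x=1$ are named for the flow of $v$. A property holds for \emph{generic} states if it holds outside a meagre set.

\paragraph{Notation.}
$H:=L^2(0,D)$, with inner product $\ip\cdot\cdot$. The state is $y=(u,v)\in\HH:=L^2(0,1)\times L^2(0,1;H)$, and
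\[
 \|y\|_{(0,x)}^2:=\int_0^x\big(u^2+\|v\|_H^2\big)\,d\xi,\qquad \|y\|:=\|y\|_{(0,1)}.
\]
States and inputs are real. A hat denotes the Laplace transform in time. The constant $C$ may change from line to line and may depend on the plant, including $\delta$.

\section{Problem Formulation}
Equations \eqref{eq:u}, \eqref{eq:v} hold for $0<x<1$, $0<z<D$, with initial state $y_0=(u_0,v_0)$ and
\begin{gather}
 u(1,t)=U(t),\qquad v(0,z,t)=b_0(z)Y(t),\qquad Y(t):=u(0,t),\label{eq:bcx}\\
 (\nu v-\varepsilon v_z)(x,0,t)=0,\qquad \varepsilon v_z(x,D,t)=0.\label{eq:bcz}
\end{gather}

\begin{assumption}\label{as:1}
$\delta>0$ and $\varepsilon\ge0$. The speeds $\Lambda(x,z)$ and $\nu(x,z)$ are nonnegative and $C^1$ on $[0,1]\times[0,D]$, and both are positive there if $\varepsilon=0$. The coefficients $b,c,d,\theta,b_0$ are continuous on their closed domains.
\end{assumption}

Assumption~\ref{as:1} is in force throughout. Two cases are singled out.
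\begin{description}
\item[Slip.] $\Lambda>0$ on $[0,1]\times[0,D]$.
\item[No-slip.] $\varepsilon>0$, the couplings $b,c$ are $C^1$, and $\Lambda(x,z)=z\lambda(x,z)$ with $\lambda$ positive and $C^1$ on $[0,1]\times[0,D]$. The wall shear rate is $\sigma(x):=\lambda(x,0)$.
\end{description}

Write $\RR(x)\phi:=d(x,\cdot)\phi+\int_0^D\theta(x,\cdot,z')\phi(z')\,dz'$. For $\varepsilon>0$, the transverse operator and the conditions \eqref{eq:bcz} are represented by the form
\begin{equation}
 \fa(x;\phi,\psi):=\varepsilon\ip{\phi'}{\psi'}+\nu(x,0)\phi(0)\psi(0)+\ip{\nu\phi'}{\psi},
 \qquad \phi,\psi\in H^1(0,D).\label{eq:form}
\end{equation}

The following facts are proved in Lemma~\ref{lem:wp} in the appendix. The plant is $\dot y=\cA y$, $u(1)=U$, where $\cA$ is a closed operator whose domain $\DD$ includes all the other boundary conditions. A solution is \emph{regular} if it is $C^1$ into $\HH$ and takes values in $\DD$. Every $y_0\in\HH$ and $U\in L^2_{\rm loc}[0,\infty)$ give a unique mild solution. It is a limit of regular solutions and satisfies
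\begin{equation}
 \sup_{0\le t\le t_1}\|y(t)\|+\|Y\|_{L^2(0,t_1)}\le C_{t_1}\big(\|y_0\|+\|U\|_{L^2(0,t_1)}\big).\label{eq:wp}
\end{equation}
For a regular solution and a $C^1$ weight $g(x,t)\ge0$,
\begin{align}
 \frac d{dt}\int_0^1gu^2\,dx&=g(1,t)U^2-g(0,t)Y^2+\int_0^1\big[(g_t-g_x)u^2+2gu\ip cv\big]dx,\label{eq:Eu}\\
 \delta\frac d{dt}\int_0^1g\|v\|_H^2\,dx&\le\beta g(0,t)Y^2+\int_0^1\big[\ip{(\delta g_t+\Lambda g_x)v}{v}-2\varepsilon g\|v_z\|_H^2\big]dx\nonumber\\
 &\qquad+2\int_0^1g\big[C_0\|v\|_H^2+u\ip bv\big]dx.\label{eq:Ev}
\end{align}
Here $\beta:=\ip{\Lambda(0,\cdot)b_0}{b_0}$, and $C_0$ and $C_{t_1}$ do not depend on $\varepsilon$.

\section{Exact Design}\label{sec:design}
For $y_0\in\DD$, take any regular solution starting from $y_0$ and set
\begin{equation}
 (\KK y_0)(x):=-\int_0^x\ip{c(x-\tau,\cdot)}{v(x-\tau,\cdot,\tau)}\,d\tau,\qquad0\le x\le1.\label{eq:Kdef}
\end{equation}
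Lemma~\ref{lem:trace} below shows that this number does not depend on the input and that
\begin{equation}
 |(\KK y_0)(x)|\le M_0\|y_0\|_{(0,x)},\label{eq:Kbound}
\end{equation}
with $M_0$ independent of $x$ and $\varepsilon$. Hence $\KK$ extends to $\HH$. By the Riesz theorem there are, for each $x$, square-integrable kernels such that
\[
 (\KK y)(x)=\int_0^xk(x,\xi)u(\xi)\,d\xi+\int_0^x\!\!\int_0^Dl(x,\xi,z)v(\xi,z)\,dz\,d\xi .
\]
The backstepping transformation and the state feedback are
\begin{equation}
 w:=u-\KK y,\qquad\qquad U(t)=Ky(t):=(\KK y(t))(1).\label{eq:fb}
\end{equation}

\begin{remark}
Formally, the kernels solve
\begin{gather*}
 \delta(k_x+k_\xi)=\ip bl,\qquad
 \delta l_x-(\Lambda l)_\xi=\varepsilon l_{zz}+(\nu l)_z+\RR^*l+\delta ck,\\
 l(x,x,z)=-\frac{\delta c(x,z)}{\delta+\Lambda(x,z)},\qquad
 \delta k(x,0)=\ip{\Lambda(0,\cdot)b_0}{l(x,0,\cdot)},
\end{gather*}
with the coefficients in the first line evaluated at $\xi$ and with the adjoint conditions in $z$. Because the pair is heterodirectional, the equation for $l$ diffuses forward as it is marched away from the diagonal. The proofs do not use these equations.
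\end{remark}

For output feedback, write the time-one map of the plant as $y(1)=S_0y_0+\mathcal B(U|_{(0,1)})$. Let $\bar y$ be a copy of the plant, with $\bar y(0)=0$ and with input $K\bar y(t)+Y(t)$. It serves as an estimate of $y(t-1)$. The controller predicts over the remaining time unit:
\begin{equation}
 U(t)=K\big[S_0\bar y(t)+\mathcal BU_t\big],\qquad U_t:=U(t-1+\cdot)\in L^2(0,1),\label{eq:ofb}
\end{equation}
with $U=0$ at negative times. Estimating a past state and then predicting follows \cite{SA,SAC}.

A \emph{linear time-invariant controller} is any continuous linear map $Y\mapsto U$ of $L^2_{\rm loc}[0,\infty)$ into itself that commutes with right shifts. Such a map is causal. It need not be stable or finite-dimensional.

\section{Main Results}

\begin{theorem}\label{thm:design}
Under Assumption~\ref{as:1}, the map $(u,v)\mapsto(w,v)$ is boundedly invertible on $\HH$, and every solution of the plant satisfies, almost everywhere,
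\begin{equation}
 w(x,t)=Y(t+x),\qquad Y(t+1)=U(t)-Ky(t).\label{eq:id}
\end{equation}
The closed loop with \eqref{eq:fb} is well posed and obeys $w_t=w_x$, $w(1,t)=0$. In the slip case, its solutions satisfy $\|y(t)\|\le M\|y_0\|$, with $M$ independent of $\varepsilon$, and
\begin{equation}
 y(t)=0\quad\text{for}\quad t\ge T:=1+\delta\int_0^1\frac{dx}{\min_z\Lambda(x,z)} .\label{eq:T}
\end{equation}
\end{theorem}

Let $-a_1>-a_2>\cdots$ be the zeros of $\Ai'$, so that $a_1\approx1.0188$ and $a_2\approx3.2482$. In the no-slip case define
\begin{equation}
 \kappa_j:=\frac{4a_j^3}{27}\,\frac{\varepsilon}{\delta^3L^2},\qquad L:=\int_0^1\frac{dx}{\sigma(x)} .\label{eq:kappa}
\end{equation}
The decay constant of a trajectory is
\[
 \kappa[y]:=\liminf_{t\to\infty}\frac{-\ln\|y(t)\|}{t^3},
\]
which is $+\infty$ if the trajectory comes to rest.

\begin{theorem}\label{thm:noslip}
In the no-slip case, the following hold for every $\delta>0$.
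\begin{enumerate}
\item[(i)] For every $\kappa<\kappa_1$ there is $M$ such that the closed loop with \eqref{eq:fb} satisfies
\begin{equation}
 \|y(t)\|\le Me^{-\kappa t^3}\|y_0\|,\qquad t\ge0,\quad y_0\in\HH.\label{eq:decay}
\end{equation}
\item[(ii)] Suppose that
\begin{equation}
 b_0(0)\ne0,\qquad\text{or}\qquad b_0\equiv0\ \text{ and }\ b(0,0)\ne0.\label{eq:corner}
\end{equation}
If $y_0$ vanishes near $x=0$ and $u_0-\KK y_0\ne0$, then $\kappa[y]\le\kappa_1$ for every input $U\in L^2_{\rm loc}$. The same conclusion holds for generic $y_0\in\HH$.
\item[(iii)] Without \eqref{eq:corner}, for generic $y_0\in\HH$ every input gives $\kappa[y]\le\kappa_2$. In particular, the pair is not null controllable in any time.
\end{enumerate}
\end{theorem}

By the invertibility in Theorem~\ref{thm:design}, part (ii) applies to every nonzero state $(u_0,0)$ that vanishes near the inlet.

\begin{theorem}\label{thm:output}
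The law \eqref{eq:ofb} is a linear time-invariant controller, and every such controller gives a well-posed closed loop.
\begin{enumerate}
\item[(i)] In the slip case, \eqref{eq:ofb} gives $y(t)=0$ for $t\ge2T$. In the no-slip case, it gives \eqref{eq:decay} for every $\kappa<\kappa_1/4$.
\item[(ii)] In the no-slip case, if \eqref{eq:corner} holds and $c(1,0)\ne0$, no linear time-invariant controller gives \eqref{eq:decay} with $\kappa>\kappa_1/4$.
\end{enumerate}
\end{theorem}

\begin{remark}
The constants \eqref{eq:kappa} involve neither the couplings nor the speed profile away from the wall. The time \eqref{eq:T} cannot be lowered over the class of slip plants. Indeed, let $\Lambda=\Lambda(x)$, $\varepsilon>0$, $\nu=b=c=d=\theta=0$, $b_0=1$ and $y_0=(1,0)$. For every input, $v=1$ wherever $0<t-\delta\int_0^xd\xi/\Lambda<1$, so $y(t)\neq0$ for $t<T$.
\end{remark}

\section{Proof of Theorem \ref{thm:design}}

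\subsection{Trace estimate and target system}

\begin{lemma}[Trace along the input characteristic]\label{lem:trace}
Every regular solution satisfies
\[
 \int_0^x\|v(x-\tau,\cdot,\tau)\|_H^2\,d\tau\le C\|y_0\|_{(0,x)}^2,\qquad0<x\le1,
\]
with $C$ independent of $x$, $\varepsilon$ and the input.
\end{lemma}

\begin{proof}
For almost every $\xi$, the function $t\mapsto v(\xi,\cdot,t)$ belongs to $H^1(0,1;H)$, and its supremum norm is square integrable in $\xi$. The left side is therefore well defined and continuous in $x$.

Take $g(\xi,t)=\chi(\xi+t)$, where $\chi$ is smooth and nonincreasing, equal to $1$ on $(-\infty,x-1/n]$ and to $0$ on $[x,\infty)$. Then $g(1,t)=0$, $g_t=g_\xi$ and $\delta g_t+\Lambda g_\xi\le\delta\chi'$. By \eqref{eq:Eu} and \eqref{eq:Ev}, the energy $F:=\int_0^1g\,[(1+\beta)u^2+\delta\|v\|_H^2]\,d\xi$ obeys
\[
 \dot F\le CF+\delta\int_0^1\chi'(\xi+t)\|v\|_H^2\,d\xi .
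\]
Hence $\delta\int_0^1\!\int_0^1(-\chi')\|v\|_H^2\,d\xi\,dt\le e^CF(0)\le C\|y_0\|^2_{(0,x)}$. As $n\to\infty$, the density $-\chi'$ concentrates at $x$.
\end{proof}

The lemma gives \eqref{eq:Kbound}. Applied to the difference of two regular solutions with the same initial state, it shows that \eqref{eq:Kdef} does not depend on the input.

For a regular solution, integrate \eqref{eq:u} along the characteristic from $(x,t)$ to $(0,t+x)$. This gives $Y(t+x)=u(x,t)-(\KK y(t))(x)$ for $0\le x\le1$, which contains both identities in \eqref{eq:id}. They extend to all solutions by \eqref{eq:wp}.

By \eqref{eq:Kbound} and induction, the $n$th power of $u\mapsto\KK(u,0)$ has norm at most $M_0^n/\sqrt{n!}$ on $L^2(0,1)$. The Neumann series therefore inverts the transformation.

By \eqref{eq:wp}, the map $U\mapsto Ky$ has Lipschitz constant $O(\sqrt{t_1})$ on $L^2(0,t_1)$, uniformly in $\varepsilon$. Contraction and concatenation solve the loop $U=Ky+e$ uniquely for every $e\in L^2_{\rm loc}$, and \eqref{eq:wp} holds with $e$ in place of $U$. For $e=0$, \eqref{eq:id} gives $Y=0$ on $(1,\infty)$, and so $w$ solves the stated target equation.

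\subsection{Flushing estimate}

\begin{lemma}[Decay when the output vanishes]\label{lem:flush}
Let a solution have $Y=0$ on $(t_0,\infty)$. Let $r>0$, and let $\Gamma\in C^1[0,1]$ be nondecreasing, with $\Gamma(0)=0$ and
\begin{equation}
 \varepsilon\|\phi'\|_H^2+\Gamma'(x)\ip{\Lambda(x,\cdot)\phi}{\phi}\ge\delta r\|\phi\|_H^2
 \qquad\text{for all }x\text{ and all }\phi\in H^1(0,D).\label{eq:spec}
\end{equation}
Then, with $C$ and $C_1$ independent of $r$ and $\Gamma$,
\begin{equation}
 \|y(t)\|\le C\exp\big(\Gamma(1)-(r-C_1)(t-t_0)\big)\|y(t_0)\|,\qquad t\ge t_0.\label{eq:flush}
\end{equation}
\end{lemma}

\begin{proof}
For $t\ge t_0$ we have $w=0$, that is, $u=\KK y$. By \eqref{eq:Kbound} and Gronwall's inequality in $x$,
\begin{equation}
 \int_0^xu^2\,d\xi\le e^{M_0^2}\int_0^x\|v\|_H^2\,d\xi,\qquad0\le x\le1.\label{eq:causal}
\end{equation}
Let $g=e^{-2\Gamma}$ and $F=\int_0^1g\|v\|_H^2\,dx$. Since $g(\xi)=g(1)+\int_\xi^1(-g')$ with $-g'\ge0$, \eqref{eq:causal} implies $\int_0^1gu^2\le e^{M_0^2}F$. This constant does not depend on the weight.

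For regular solutions, \eqref{eq:Ev} and \eqref{eq:spec} give
\[
 \delta\dot F\le\beta Y^2+2(C_0-\delta r)F+2\int_0^1gu\ip bv\,dx .
\]
This inequality passes to all solutions in the sense of distributions in $t$. For $t>t_0$ it becomes $\dot F\le-2(r-C_1)F$. Removing the weight and using \eqref{eq:causal} at $x=1$ gives \eqref{eq:flush}.
\end{proof}

In the slip case take $\Gamma'(x)=\delta r/\min_z\Lambda(x,z)$, so that $\Gamma(1)=r(T-1)$. Letting $r\to\infty$ in \eqref{eq:flush} and using continuity in time, we obtain
\begin{equation}
 Y=0\text{ on }(t_0,\infty)\quad\Longrightarrow\quad y(t)=0\text{ for }t\ge t_0+T-1.\label{eq:stop}
\end{equation}
With $t_0=1$ this is \eqref{eq:T}. The bound on $[0,T]$ is the closed-loop version of \eqref{eq:wp}.\hfill$\square$

\section{Proof of Theorem \ref{thm:noslip}}\label{sec:proof2}
The plant is in the no-slip case throughout this section.

\subsection{Wall layer and upper bound}
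For large $r$, introduce the stretched variables
\begin{equation}
 h:=\sqrt{\frac\varepsilon{\delta r}},\qquad \zeta:=\frac zh\in J:=\Big(0,\frac Dh\Big),\qquad
 X(x):=\frac\varepsilon{h^3}\int_0^x\frac{d\xi}{\sigma(\xi)},\qquad \rho:=\frac{\lambda(x,h\zeta)}{\sigma(x)}.\label{eq:scale}
\end{equation}
The function $\rho$ lies between two positive constants, $|\rho-1|\le Ch\zeta$, and $|\rho_X|\le Ch^3$. The stretched length of the channel is $X_1:=X(1)=Br^{3/2}$, where $B:=L\delta^{3/2}\varepsilon^{-1/2}$.

Set $\mu_j:=a_j^{-3/2}$ and $\kappa(m):=4/(27m^2B^2)$ for $m>0$. Then
\begin{equation}
 \kappa_j=\kappa(\mu_j),\qquad \frac{\kappa_1}4=\kappa(2\mu_1),\qquad
 rt\le mBr^{3/2}+\kappa(m)t^3,\label{eq:young}
\end{equation}
with equality in the last relation at $r=(2t/(3mB))^2$.

The wall modes are $\psi_j(\zeta):=\mathrm{const}\cdot\Ai(\mu_j^{1/3}\zeta-a_j)$. They satisfy
\begin{equation}
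 \psi_j''+\psi_j=\mu_j\zeta\psi_j,\qquad\psi_j'(0)=0,\qquad\int_0^\infty\zeta\psi_i\psi_j\,d\zeta=\mathbf 1_{\{i=j\}},\qquad\psi_1>0,\label{eq:airy}
\end{equation}
and they and their derivatives decay faster than exponentially. For $0<\eta\le1$ and $V\in H^1(J)$, put
\[
 \omega:=(1+\eta\zeta)^{-2},\qquad W:=\omega V,\qquad
 p_j:=\int_J\rho\zeta V\psi_j,\qquad \|W\|_1^2:=\int_J\big[W_\zeta^2+(1+\zeta)W^2\big].
\]
The weight $\omega$ is needed because the inlet data are spread over the whole channel, whereas the modes are confined to the wall layer.

\begin{lemma}[Coercivity up to finitely many wall modes]\label{lem:garding}
Let $n\ge0$ and $m>\mu_{n+1}$. There is $\eta\in(0,1]$ such that, for all $h<\eta$, all $x$ and all $V\in H^1(J)$,
\begin{equation}
 \int_J\big[W_\zeta^2+(m\rho\zeta-1-4\eta^2)W^2\big]+\frac1\eta\sum_{j\le n}p_j^2\ \ge\ \eta\|W\|_1^2.\label{eq:garding}
\end{equation}
\end{lemma}

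\begin{proof}
First consider the half-line. There $\int W^2\le\frac12\int W_\zeta^2+C\int\zeta W^2$, and $\|\cdot\|_1$-bounded sets are precompact in $L^2(0,\infty)$. Thus $\int(W_\zeta^2-W^2)$ is a closed semibounded form in $L^2(\zeta\,d\zeta)$, and it is a relatively compact perturbation of a nonnegative form. Its negative spectrum therefore consists of isolated eigenvalues $-\mu$. An eigenfunction is a square-integrable solution of $W''+W=\mu\zeta W$ with $W'(0)=0$, so it is a multiple of some $\psi_j$. By the spectral theorem,
\begin{equation}
 \int_0^\infty\big[W_\zeta^2+(m\zeta-1)W^2\big]\ge(m-\mu_{n+1})\int_0^\infty\zeta W^2
 \quad\text{if }\int_0^\infty\zeta W\psi_j=0\text{ for }j\le n.\label{eq:half}
\end{equation}

Suppose that \eqref{eq:garding} fails for each $\eta=1/k$, at some $h_k<1/k$, $x_k$ and $W_k$ with $\|W_k\|_1=1$. The integral in \eqref{eq:garding} is at least $-5$, so $p_j\to0$ for $j\le n$. Along a subsequence, $W_k\rightharpoonup W$ in $H^1$ of every bounded interval. Since $\int\zeta W_k^2\le1$, also $\int W_k^2\to\int W^2$.

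Now $\rho$ and $\omega$ tend to $1$ locally uniformly, and $1/\omega\le(1+\zeta)^2$. Hence $\int\zeta W\psi_j=\lim p_j=0$ for $j\le n$. By lower semicontinuity, the left side of \eqref{eq:half} is nonpositive, so $W=0$ and $\int W_k^2\to0$. The failure of \eqref{eq:garding} then forces $\int(W_{k,\zeta}^2+m\rho\zeta W_k^2)\to0$, which contradicts $\|W_k\|_1=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noslip}(i)]
Take $n=0$ and $m>\mu_1$. For large $r$, \eqref{eq:garding} gives $\int_J[W_\zeta^2+(m\rho\zeta-1)W^2]\ge0$ for every $W\in H^1(J)$. In the original variables, this is \eqref{eq:spec} with $\Gamma(x)=mX(x)$. For large $t$, apply Lemma~\ref{lem:flush} with $t_0=1$ and $r=(2(t-1)/(3mB))^2$:
\[
 \|y(t)\|\le C\exp\big(-\kappa(m)(t-1)^3+C_1(t-1)\big)\|y_0\|.
\]
Since $\kappa(m)\uparrow\kappa_1$ as $m\downarrow\mu_1$, \eqref{eq:decay} follows.
\end{proof}

\subsection{Laplace transforms of rapidly decaying trajectories}

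\begin{lemma}[Marching system]\label{lem:laplace}
Let a solution, with any input, satisfy $\|y(t)\|\le Me^{-\kappa t^3}$, and let $\kappa(m')<\kappa$. Then $\hat y,\hat Y,\hat U$ are entire, are bounded on $\operatorname{Re}s\ge0$, and satisfy
\begin{equation}
 \|\hat y(s)\|+|\hat Y(s)|+|\hat U(s)|\le CM\exp\big(m'B|s|^{3/2}\big),\label{eq:growth}
\end{equation}
with $C$ independent of the solution. For $r>0$, the pair $(q,\phi):=\hat y(-r)$ belongs to $\DD$ and solves
\begin{equation}
\begin{aligned}
 q_x&=-rq-\ip c\phi-u_0,\\
 \Lambda\phi_x+\fa(x;\phi,\cdot)&=\delta r\phi+\RR\phi+bq+\delta v_0,\qquad\phi(0)=b_0q(0),
\end{aligned}\label{eq:march}
\end{equation}
with $q(0)=\hat Y(-r)$ and $q(1)=\hat U(-r)$.
\end{lemma}

\begin{proof}
By \eqref{eq:id}, the norms of $Y$ and $U$ in $L^2(j,j+1)$ are at most $CMe^{-\kappa j^3}$. The first assertions then follow from \eqref{eq:young}.

Let $\chi\in C^1[0,\infty)$ have compact support. For a regular solution, $\int\chi y\,dt$ belongs to $\DD$,
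\[
 \cA\int\chi y\,dt=-\chi(0)y_0-\int\chi'y\,dt,
\]
and the first component of $\int\chi y\,dt$ has boundary values $\int\chi Y\,dt$ and $\int\chi U\,dt$. The operator $\cA$ is closed, and these boundary values are continuous in its graph norm. The statements therefore extend to all solutions, and then by truncation to $\chi=e^{rt}$. The resulting equation $\cA\hat y=-r\hat y-y_0$ is \eqref{eq:march}.
\end{proof}

\begin{lemma}[Uniqueness]\label{lem:PL}
Let $f$ be entire and bounded on $\operatorname{Re}s\ge0$, with $|f(s)|\le C\exp(C|s|^{3/2})$. If $|f(-r)|\le C\exp(-\gamma r^{3/2})$ for some $\gamma>0$ and all large $r$, then $f\equiv0$.
\end{lemma}

\begin{proof}
On $\operatorname{Re}s\ge0$, let $F(s):=f(-s)\exp(\gamma s^{3/2})$. It is bounded on the positive real axis, and $|F(i\tau)|\le C\exp(-\gamma|\tau|^{3/2}/\sqrt2)$ for real $\tau$. Its order is less than $2$, so the Phragm\'en--Lindel\"of principle in each of the two quadrants shows that $F$ is bounded. A nonzero bounded analytic function on a half-plane, continuous up to the boundary, satisfies $\int\ln|F(i\tau)|\,(1+\tau^2)^{-1}d\tau>-\infty$ \cite[Ch.~6]{Boas}. Here the integral is $-\infty$.
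\end{proof}

\subsection{Growth of the wall modes}
The two lemmas of this subsection concern solutions of \eqref{eq:march}. Their proofs apply unchanged if $\fa$ is replaced by its transpose, which is used in Section~\ref{sec:proof3}. We write $f\lesssim g$ if $f\le Cr^Cg$ for all large $r$, with $C$ and the threshold for $r$ independent of the solution.

Fix $n\in\{1,2\}$ and $m\in(\mu_{n+1},\mu_n)$, and take $\eta$ from Lemma~\ref{lem:garding}. Constants may depend on these choices, but not on $r$. Put $V(X,\zeta):=\delta r\,\phi(x,h\zeta)$ and $f(X,\zeta):=\delta v_0(x,h\zeta)$. Define the following functions of $X$:
\begin{gather*}
 P_j:=p_j+\frac{b(x,0)}{\mu_j}\Big(\int_0^\infty\psi_j\Big)q,\qquad P:=(P_j)_{j\le n},\qquad
 E:=\int_J\rho\zeta W^2+N_1q^2,\\
 Z^2:=\|W\|_1^2+q^2,\qquad G^2:=\|f\|_{L^2(J)}^2+u_0^2.
\end{gather*}
The constant $N_1\ge1$ is chosen below. By Cauchy--Schwarz, $|P|^2\le CE$. Both $P$ and $E$ are absolutely continuous by \eqref{eq:green}. A prime on them denotes $d/dX$.

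\begin{lemma}[Cone estimate]\label{lem:cone}
There is $N_1$ such that, for large $r$,
\begin{gather}
 \Big|P_j'-\mu_jP_j-\int_Jf\psi_j\Big|\le Ch^{1/2}(Z+G),\qquad j\le n,\label{eq:P}\\
 E'\le2mE-\tfrac\eta2Z^2+C|P|^2+CG^2.\label{eq:E}
\end{gather}
Moreover, fix $\vartheta>0$. Suppose that $|P(X_0)|^2\ge\vartheta E(X_0)$ at some $X_0\in[0,1]$, and that $G=0$ on $(X_0,X_*)$ for some $X_*\in[X_0,X_1]$. Then
\begin{equation}
 E(X_0)^{1/2}\lesssim e^{-mX_1}\|(q,\phi)\|+e^{-mX_*}\|y_0\|.\label{eq:cone}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Stretched equations.} For $\chi\in H^1(J)$, the second equation of \eqref{eq:march} becomes
\begin{equation}
 \int_J\rho\zeta V_X\chi+\int_J(V_\zeta\chi_\zeta-V\chi)=\int_J(bq+f)\chi+\mathcal E(V,\chi).\label{eq:stretched}
\end{equation}
The first integral is a duality pairing, and
\[
 \mathcal E(V,\chi)=-\frac h\varepsilon\Big[\nu(x,0)V(0)\chi(0)+\int_J\nu V_\zeta\chi\Big]
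 +\frac{h^2}\varepsilon\int_Jd\,V\chi+\frac{h^3}\varepsilon\int_J\!\int_J\theta\,V(\zeta')\chi(\zeta)\,d\zeta'd\zeta .
\]
We have $|\omega_\zeta|\le2\eta\omega$, $\|\omega\|_{L^2(J)}\le C$ and $\|1/\omega\|_{L^2(J)}\le Ch^{-5/2}$. The last bound gives $\int_J|V|\le Ch^{-5/2}\|W\|_1$. Therefore
\begin{equation}
 |\mathcal E(V,\chi)|\le Ch^{1/2}\|W\|_1\,\|\chi/\omega\|_1 .\label{eq:rem}
\end{equation}
The same bound holds with $\nu V\chi_\zeta$ in place of $\nu V_\zeta\chi$, which covers the transposed form. Since $dx/dX=h^3\sigma/\varepsilon$ and $h^3r=h\varepsilon/\delta$, the first equation of \eqref{eq:march} gives
\begin{equation}
 |q_X|\le Ch(Z+G).\label{eq:qX}
\end{equation}

\emph{Proof of \eqref{eq:P}.} Take $\chi=\psi_j$ in \eqref{eq:stretched}. By \eqref{eq:airy} and $|\rho-1|\le Ch\zeta$,
\[
 -\int_J(V_\zeta\psi_j'-V\psi_j)=\mu_j\int_J\zeta V\psi_j-(V\psi_j')(D/h)=\mu_jp_j+O(h)\|W\|_1 .
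\]
Also $\int_Jb\psi_j=b(x,0)\int_0^\infty\psi_j+O(h)$, and $\rho_X=O(h^3)$. Hence $p_j'=\mu_jP_j+\int_Jf\psi_j+O(h^{1/2})Z$. By \eqref{eq:qX} and $b\in C^1$, we have $|(P_j-p_j)'|\le Ch(Z+G)$.

\emph{Proof of \eqref{eq:E}.} Take $\chi=\omega^2V$ and use
\[
 V_\zeta(\omega^2V)_\zeta=W_\zeta^2-(\omega_\zeta/\omega)^2W^2\ge W_\zeta^2-4\eta^2W^2 .
\]
With \eqref{eq:garding} and \eqref{eq:rem}, this gives
\[
 \frac12\Big(\int_J\rho\zeta W^2\Big)'\le m\int_J\rho\zeta W^2-(\eta-Ch^{1/2})\|W\|_1^2+\frac1\eta\sum_{j\le n}p_j^2+C(|q|+G)\|W\|_1 .
\]
For small $h$, Young's inequality bounds the right side by
\[
 m\int_J\rho\zeta W^2-\tfrac\eta2\|W\|_1^2+C|P|^2+C_2q^2+CG^2,
\]
where $C_2$ does not depend on $N_1$. Choose $N_1\ge1$ with $mN_1\ge C_2+\eta/2$. Adding $N_1qq_X\le CN_1h(Z^2+G^2)$ gives \eqref{eq:E} for small $h$.

\emph{Proof of \eqref{eq:cone}.} Let $Q:=N|P|^2-E$. Since $\mu_j\ge\mu_n$ for $j\le n$, \eqref{eq:P} and \eqref{eq:E} give
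\[
 Q'\ge2mQ+\big[2N(\mu_n-m)-C\big]|P|^2+\tfrac\eta2Z^2-CN|P|\big(h^{1/2}Z+G\big)-CG^2 .
\]
Fix $N\ge2/\vartheta$ so large that the bracket is at least $1$. For small $h$, Young's inequality then yields $Q'\ge2mQ-CG^2$. We have $Q(X_0)\ge E(X_0)$, and $Q\le CE$ everywhere. Thus, for $X_1-1<X<X_1$,
\[
 E(X_0)\le Ce^{-2mX_1}E(X)+Ce^{-2mX_*}\int_0^{X_1}G^2 .
\]
Integrate over these $X$. Undoing the scaling costs only powers of $r$, so $\int_0^{X_1}E\lesssim\|(q,\phi)\|^2$ and $\int_0^{X_1}G^2\lesssim\|y_0\|^2$. This proves \eqref{eq:cone}.
\end{proof}

\begin{lemma}[Inlet estimate]\label{lem:inlet}
Assume \eqref{eq:corner}, and let $\mu_2<m<\mu_1$. If $y_0=0$ on $(0,\xi)$, where $0\le\xi\le1$, then every solution of \eqref{eq:march} satisfies
\begin{equation}
 |q(0)|\lesssim e^{-mX_1}\|(q,\phi)\|+e^{-mX(\xi)}\|y_0\|.\label{eq:inlet}
\end{equation}
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:cone} with $n=1$ and $X_0=0$. Since $E(0)\ge q(0)^2$, it suffices to find $\vartheta$. At the inlet, $V=\delta r\,b_0(h\zeta)q(0)$.

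If $b_0(0)\ne0$, dominated convergence and $\int_0^\infty\zeta\omega^2<\infty$ give
\[
 P_1(0)=\delta r\,q(0)\Big(b_0(0)\int_0^\infty\zeta\psi_1+o(1)\Big),\qquad E(0)\le Cr^2q(0)^2 .
\]
If $b_0\equiv0$, then $P_1(0)=\mu_1^{-1}b(0,0)\,q(0)\int_0^\infty\psi_1$ and $E(0)=N_1q(0)^2$. Because $\psi_1>0$, in both cases $P_1(0)^2\ge\vartheta E(0)$ for large $r$, with $\vartheta>0$ independent of $r$.
\end{proof}

\subsection{Lower bounds}
We first record a consequence of the open mapping theorem. For $\kappa>0$, consider the solutions, with arbitrary inputs, for which $\sup_te^{\kappa t^3}\|y(t)\|$ is finite. They form a Banach space under this norm, since by \eqref{eq:id} a Cauchy sequence has inputs that converge in $L^2_{\rm loc}$. Let $\HH_\kappa\subset\HH$ be the range of the bounded map $y\mapsto y(0)$ on this space. Either $\HH_\kappa$ is meagre, or $\HH_\kappa=\HH$ and
\begin{equation}
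 \text{every }y_0\text{ has a solution with }\|y(t)\|\le Ce^{-\kappa t^3}\|y_0\|.\label{eq:open}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:noslip}(ii)]
Let $y_0=0$ on $(0,\xi)$ with $\xi>0$, and suppose that some input gives $\kappa[y]>\kappa_1$. Then Lemma~\ref{lem:laplace} applies with some $m'<\mu_1$. Choose $m$ with $\max\{m',\mu_2\}<m<\mu_1$. By \eqref{eq:growth} and \eqref{eq:inlet},
\[
 |\hat Y(-r)|\le Cr^C\big(e^{-(m-m')X_1}+e^{-mX(\xi)}\big)
\]
for large $r$. Both $X_1$ and $X(\xi)$ are positive multiples of $r^{3/2}$, so Lemma~\ref{lem:PL} gives $Y\equiv0$. By \eqref{eq:id}, $u_0-\KK y_0=0$. This proves the first assertion.

It follows that $\HH_\kappa\ne\HH$ for every $\kappa>\kappa_1$. Hence $\bigcup_{k\ge1}\HH_{\kappa_1+1/k}$ is meagre, which is the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noslip}(iii)]
It suffices to rule out \eqref{eq:open} for each $\kappa>\kappa_2$. Suppose that it holds. Choose $m'<\mu_2$ with $\kappa(m')<\kappa$, and use Lemma~\ref{lem:cone} with $n=2$ and $\max\{m',\mu_3\}<m<\mu_2$.

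For each large $r$, consider the two initial states with $u_0=0$ and $f=\zeta\psi_j(\zeta)\mathbf 1_{\{X<1\}}$, $j=1,2$. Their norms are bounded in $r$. Take the solutions given by \eqref{eq:open}. Since $\hat Y(-r)$ is a single real number, some combination of the two solutions, with coefficients $\alpha_1^2+\alpha_2^2=1$, has $\hat Y(-r)=0$. For this combination,
\[
 E(0)=0,\qquad G\le C\ \text{on }(0,1),\qquad G=0\ \text{on }(1,X_1),\qquad\|(q,\phi)\|\le Ce^{m'X_1}.
\]
By \eqref{eq:E}, $|P|^2\le CE$ and Gronwall's inequality, $E(1)+\int_0^1Z^2\,dX\le C$. Then \eqref{eq:P} and \eqref{eq:airy} give
\[
 P_j(1)=\alpha_j\frac{e^{\mu_j}-1}{\mu_j}+o(1),\qquad j=1,2.
\]
Thus $|P(1)|\ge\frac12$ for large $r$, and $1/C\le E(1)\le C$. Now \eqref{eq:cone}, with $X_0=1$ and $X_*=X_1$, gives $1\lesssim e^{-(m-m')X_1}$. This is false for large $r$.
\end{proof}

\section{Proof of Theorem \ref{thm:output}}\label{sec:proof3}

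\subsection{The observer-based controller}
Since $K\mathcal B$ is a bounded functional on $L^2(0,1)$, \eqref{eq:ofb} is a Volterra convolution equation of the second kind for $U$, with a square-integrable kernel. It is uniquely solvable. The maps $Y\mapsto\bar y$ and $\bar y\mapsto U$ are linear and continuous and commute with right shifts, so \eqref{eq:ofb} is a linear time-invariant controller.

By \eqref{eq:id}, the output on $(0,j+1)$ is determined by $y_0$ and the input on $(0,j)$. The closed loop with any linear time-invariant controller is therefore solved uniquely, one unit interval at a time, with bounded dependence on $y_0$.

To prove (i), let $\tilde y(t):=y(t)-\bar y(t+1)$ for $t\ge0$. By \eqref{eq:id}, the plant input is $Ky(t)+Y(t+1)$, so $\tilde y$ solves the closed loop with the state feedback \eqref{eq:fb}. By \eqref{eq:id} for the copy, its output at time $t+1$ is $Y(t)$, so the output of $\tilde y$ vanishes on $(0,\infty)$. For $t\ge1$ we have $y(t)=S_0y(t-1)+\mathcal BU_t$, and therefore
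\begin{equation}
 e(t):=U(t)-Ky(t)=-KS_0\tilde y(t-1),\qquad t\ge1.\label{eq:e}
\end{equation}

In the slip case, \eqref{eq:stop} gives $\tilde y(t)=0$ for $t\ge T-1$. Then $Y(t+1)=e(t)=0$ for $t\ge T$, and \eqref{eq:stop} gives $y(t)=0$ for $t\ge2T$.

In the no-slip case, let $0<\kappa<\kappa_1$. Theorem~\ref{thm:noslip}(i) and \eqref{eq:e} give
\[
 \|e\|_{L^2(j,j+1)}\le Ce^{-\kappa(j-1)_+^3}\|y_0\|,
\]
where the case $j=0$ follows from well-posedness. Superposing the responses of the loop $U=Ky+e$ to these pieces of $e$, we obtain
\[
 \|y(t)\|\le C\Big(e^{-\kappa t^3}+\sum_{0\le j\le t}e^{-\kappa(t-j-1)_+^3-\kappa(j-1)_+^3}\Big)\|y_0\|
 \le C(t+2)e^{-\kappa(t-2)_+^3/4}\|y_0\|.
\]
This proves (i).

\subsection{The factor four is necessary}
The reason for the loss is that the wall layer is traversed twice. A disturbance near the inlet travels along the wall to the outlet and enters $u$ there. It reaches the sensor only at $x=0$, where it also excites the wall layer again. The proof measures the first passage with the adjoint system and the second with the direct one.

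Suppose that a linear time-invariant controller gives \eqref{eq:decay} with $\kappa>\kappa_1/4$. By \eqref{eq:young}, Lemma~\ref{lem:laplace} applies with some $m'\in(\mu_1,2\mu_1)$. Fix $m\in(\mu_2,\mu_1)$ with $2m>m'$. Lemma~\ref{lem:inlet} with $\xi=0$ gives, for every $y_0$,
\begin{equation}
 |\hat Y(-r)|\lesssim e^{(m'-m)X_1}\|y_0\|.\label{eq:Yup}
\end{equation}

\emph{The adjoint system.} Let $(\pi,\Psi)$ be the solution, provided by Lemma~\ref{lem:space}, of
\[
 \pi_x=r\pi+\ip b\Psi,\qquad-(\Lambda\Psi)_x+\fa(x;\cdot,\Psi)=\delta r\Psi+\RR^*\Psi+c\pi,\qquad\pi(1)=1,\quad\Psi(1)=0.
\]
By \eqref{eq:green}, a solution of \eqref{eq:march} satisfies $(\pi q-\ip{\Lambda\Psi}\phi)_x=-\pi u_0-\delta\ip\Psi{v_0}$. Integration gives
\begin{equation}
 \hat U(-r)=\Delta_r\hat Y(-r)-\ell_r(y_0),\qquad\ell_r(y_0):=\int_0^1\big(\pi u_0+\delta\ip\Psi{v_0}\big)dx,\label{eq:io}
\end{equation}
where $\Delta_r:=\pi(0)-\ip{\Lambda(0,\cdot)\Psi(0)}{b_0}$ does not depend on $y_0$.

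After the reflection $x\mapsto1-x$, the adjoint system has the form \eqref{eq:march}. The couplings $b$ and $c$ are interchanged, $\fa$ is transposed, $\RR$ becomes $\RR^*+\Lambda_x$, and both the inlet coupling and the source are zero. The length $X_1$ is unchanged, and \eqref{eq:corner} becomes $c(1,0)\ne0$. Lemma~\ref{lem:inlet} gives $1\lesssim e^{-mX_1}\|(\pi,\Psi)\|$, and \eqref{eq:E} gives $E'\le CE$ with $E(0)=N_1$. Hence, for some $C_3>0$ and all large $r$,
\begin{equation}
 e^{mX_1}\lesssim\|\ell_r\|,\qquad|\pi(x)|\le Ce^{C_3(1-x)X_1}.\label{eq:adj}
\end{equation}

\emph{Comparison of two trajectories.} Fix $\xi\in(0,1)$ with $C_3\xi<2m-m'$. Let $y_*=(u_*,0)$ be an initial state of norm one supported in $(1-\xi,1)$, with closed-loop input $U_*$ and output $Y_*$. By Theorem~\ref{thm:design}, $Y_*\ne0$ on $(0,1)$.

Let $U,Y$ be the closed-loop signals from an arbitrary $y_0$. A convolution is an integral of right shifts, so the controller commutes with convolution. Applying the controller to $Y*Y_*$ in two ways gives $U*Y_*=Y*U_*$, and so $\hat U\hat Y_*=\hat Y\hat U_*$. Substituting \eqref{eq:io} cancels the terms with $\Delta_r$:
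\[
 \ell_r(y_0)\,\hat Y_*(-r)=\ell_r(y_*)\,\hat Y(-r).
\]
Take the supremum over $\|y_0\|=1$ and use \eqref{eq:Yup} and \eqref{eq:adj}. This gives
\[
 |\hat Y_*(-r)|\lesssim e^{(C_3\xi+m'-2m)X_1}.
\]
The exponent is a negative multiple of $r^{3/2}$. Lemma~\ref{lem:PL} gives $Y_*\equiv0$, a contradiction.\hfill$\square$

\section{Example: Plug Flow and Poiseuille Flow}
Let $z=D$ be the centerline of a symmetric channel with an insulated wall. Take $\nu=0$, $\varepsilon>0$, $b_0=0$, and nonzero constants $b$ and $c$. Compare two profiles with the same mean speed $\bar\Lambda$.

For plug flow, $\Lambda=\bar\Lambda$. State feedback stops the pair by the time $1+\delta/\bar\Lambda$, and output feedback by twice that time, whatever the size of the couplings. Likewise, the pure-transport example of \cite[Section~6]{K} is stopped by the time $1+\delta$ for every $\delta$.

For Poiseuille flow,
\[
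 \Lambda(z)=\frac{3\bar\Lambda}2\Big(\frac{2z}D-\frac{z^2}{D^2}\Big),\qquad L=\frac D{3\bar\Lambda},\qquad
 \kappa_1=\frac{4a_1^3}3\,\frac{\varepsilon\bar\Lambda^2}{\delta^3D^2}.
\]
Both corner conditions hold, and generic states cannot be steered to zero. In units of $\varepsilon\bar\Lambda^2/(\delta^3D^2)$, the supremum of the achievable decay constants is approximately $1.410$ with full state information. It is approximately $0.352$ with linear time-invariant feedback of $u(0,t)$.

If a slip speed $\Lambda_s>0$ is added to the Poiseuille profile, the pair is again stopped in finite time, by $T=1+\delta/\Lambda_s$.

\section{Concluding Remarks}
For the pair \eqref{eq:u}, \eqref{eq:v}, in both the slip and the no-slip case, the ratio $\delta$ affects the speed of stabilization but not its possibility. The controller of \cite{K} keeps two advantages when $\delta$ is small: it is a static feedback of $u$ alone, and it does not use the value of $\delta$. The controllers here use the full model. Whether the reduced controller itself tolerates inlet coupling is not addressed.

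Several finer questions remain open. When \eqref{eq:corner} fails, the optimal constant is located only in the interval $[\kappa_1,\kappa_2]$. The estimate \eqref{eq:decay} is not asserted at the endpoints $\kappa_1$ and $\kappa_1/4$. The lower bound for output feedback does not cover nonlinear or time-varying controllers. For an individual slip plant, the minimal time can be less than \eqref{eq:T}. Finally, axial diffusion would invalidate the proof of Lemma~\ref{lem:trace} and requires a different approach.

\appendix
\section*{Appendix}
The two lemmas below supply the solution theory, allowing for zeros of $\Lambda$. For $\varepsilon>0$, write $H^1=H^1(0,D)$ and let
\[
 \WW:=\big\{v\in L^2(0,1;H^1):\ \Lambda v_x:=(\Lambda v)_x-\Lambda_xv\in L^2(0,1;(H^1)')\big\}.
\]
An inlet condition $v(0)=v^0$ means $(\sqrt\Lambda\,v)(0)=\sqrt{\Lambda(0,\cdot)}\,v^0$.

We use Lions' theorem \cite[Section~III.2]{Show} in the following form. Let a normed space $\Phi$ be continuously embedded in a Hilbert space $F$. Let a bilinear form on $F\times\Phi$ be continuous in its first argument for each fixed second argument, and coercive on $\Phi$. Then every continuous functional on $\Phi$ is represented, through the form, by an element of $F$.

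\begin{lemma}[Evolution in $x$]\label{lem:space}
Let $\varepsilon>0$. For $v,\psi\in\WW$, we have $\sqrt\Lambda\,v\in C([0,1];H)$, and $\ip{\Lambda v}\psi$ is absolutely continuous, with
\begin{equation}
 \frac d{dx}\ip{\Lambda v}\psi=\ip{\Lambda v_x}\psi+\ip{\Lambda\psi_x}v+\ip{\Lambda_xv}\psi.\label{eq:green}
\end{equation}
For large $s$, the problem $\Lambda v_x+\fa(x;v,\cdot)+sv=f$, $v(0)=v^0$, has a solution in $\WW$ for all $f\in L^2(0,1;H)$ and $v^0\in H$. In the no-slip case, the adjoint system of Section~\ref{sec:proof3} has a solution in $H^1(0,1)\times\WW$ for every $r$.
\end{lemma}

\begin{proof}
Use a partition of unity in $x$ and mollifiers $J_n$ in $x$, one-sided near the endpoints. Since $\Lambda$ is $C^1$, Friedrichs' commutator lemma gives $\Lambda\partial_xJ_nv-J_n(\Lambda v_x)\to0$ in $L^2(0,1;H)$. Hence $C^1([0,1];H^1)$ is dense in $\WW$. For such functions \eqref{eq:green} is elementary, and it implies $\sup_x\|\sqrt\Lambda\,v\|_H\le C\|v\|_\WW$. The first assertions follow by density.

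For existence, take $F=L^2(0,1;H^1)$. Let $\Phi$ consist of the $\psi\in C^1([0,1];H^1)$ with $\psi(1)=0$, with squared norm $\|\psi\|_F^2+\|(\sqrt\Lambda\,\psi)(0)\|_H^2$. The weak problem is
\[
 \int_0^1\big[-\ip v{(\Lambda\psi)_x}+\fa(x;v,\psi)+s\ip v\psi\big]dx=\int_0^1\ip f\psi\,dx+\ip{\Lambda(0,\cdot)v^0}{\psi(0)}.
\]
We have $-\int_0^1\ip\psi{(\Lambda\psi)_x}=\frac12\|(\sqrt\Lambda\,\psi)(0)\|_H^2-\frac12\int_0^1\ip{\Lambda_x\psi}\psi$ and
\begin{equation}
 \fa(x;\psi,\psi)=\varepsilon\|\psi_z\|_H^2+\tfrac12(\nu\psi^2)\big|_{z=0}+\tfrac12(\nu\psi^2)\big|_{z=D}-\tfrac12\ip{\nu_z\psi}\psi .\label{eq:acoer}
\end{equation}
The form is therefore coercive for large $s$, and Lions' theorem gives a weak solution. The equation places it in $\WW$, and \eqref{eq:green} identifies its inlet value.

For the adjoint system, reflect $x$ and multiply the unknowns by $e^{-sx}$. Apply the same argument in $\mathbb R\times H^1$, with $\operatorname{diag}(1,\Lambda)$ in place of $\Lambda$. The form gains the term $s(\pi^2+\ip{\Lambda\Psi}\Psi)$. In the no-slip case, $\|\Psi\|_H^2\le\gamma\|\Psi_z\|_H^2+C_\gamma\ip{\Lambda\Psi}\Psi$ for every $\gamma>0$, so the form is coercive for large $s$.
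\end{proof}

Define
\[
 \cA(u,v):=\Big(u_x+\ip cv,\ \ \delta^{-1}\big[-\Lambda v_x-\fa(x;v,\cdot)+\RR v+bu\big]\Big).
\]
For $\varepsilon>0$, the domain $\DD$ consists of the pairs in $H^1(0,1)\times\WW$ with $v(0)=b_0u(0)$ and $\cA(u,v)\in\HH$. For $\varepsilon=0$, replace $\fa(x;v,\cdot)$ by $\nu v_z$. The requirements on $v$ are then that $v$ and $\Lambda v_x+\nu v_z$ be square integrable, with inflow values $b_0u(0)$ on $x=0$ and $0$ on $z=0$.

\begin{lemma}[Well-posedness]\label{lem:wp}
The operator $\cA$ is closed, $\DD$ is dense, and $u(0)$, $u(1)$ are continuous in the graph norm. Data $y_0\in\DD$ and $U\in C^2$ with $U(0)=u_0(1)$ give a regular solution. Regular solutions satisfy \eqref{eq:wp}--\eqref{eq:Ev}. The solution map extends uniquely to $\HH\times L^2_{\rm loc}$, and the extension satisfies \eqref{eq:wp}.
\end{lemma}

\begin{proof}
Identity \eqref{eq:Eu} is an integration by parts. For $\varepsilon>0$, \eqref{eq:Ev} follows from \eqref{eq:green} and \eqref{eq:acoer} after discarding the nonpositive boundary terms, with
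\[
 C_0=\tfrac12\|\Lambda_x\|_\infty+\tfrac12\|\nu_z\|_\infty+\sup_x\|\RR(x)\|.
\]
For $\varepsilon=0$, it follows by integration along the characteristics of the positive field $(\Lambda,\nu)$. Adding $(1+\beta)$ times \eqref{eq:Eu} to \eqref{eq:Ev}, with $g=1$, gives \eqref{eq:wp}.

The same computation shows that $\cA$, restricted to $\DD_0:=\{y\in\DD:u(1)=0\}$, is quasi-dissipative for the squared norm $(1+\beta)\|u\|^2+\delta\|v\|^2$. The set $\DD_0$ is dense, since it contains the smooth compactly supported pairs. Omit for the moment the bounded terms with $b$, $c$ and $\RR$. The resolvent equation is then solved first for $u$ and next for $v$, by Lemma~\ref{lem:space} if $\varepsilon>0$ and by characteristics if $\varepsilon=0$. By the Lumer--Phillips and bounded perturbation theorems \cite{Pazy}, $\cA|_{\DD_0}$ generates a strongly continuous semigroup.

Since $\DD=\DD_0\oplus\operatorname{span}\{(x,0)\}$, the operator $\cA$ is closed. Its graph norm controls $\|u\|_{H^1}$. Subtracting $(xU(t),0)$ reduces the boundary input to a $C^1$ forcing, which gives regular solutions. Their data are dense in $\HH\times L^2(0,t_1)$, so \eqref{eq:wp} provides the extension.
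\end{proof}

\end{document}
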